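# SHARP FINITE SYSTEM ERROR OF THE GAUSSIAN BETHE FREE ENERGY FOR INDEPENDENT MEASUREMENT VECTORS WITH ARBITRARY COVARIANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Gaussian linear model, a fixed point of Generalized Approximate Message Passing (GAMP) has the exact posterior mean, but its variances and its free energy are approximations. They are usually justified by a deterministic equivalent that requires a large system, bounded spectral norms and a fixed Signal to Noise Ratio (SNR). We give an error bound without these requirements, for independent measurement vectors with arbitrary, possibly non-commuting covariances. The variance fixed point determines a number of degrees of freedom $d$ and a largest leverage $\delta$. We prove that the deterministic equivalent of the mutual information has error at most $Cd\delta\ln(e/\delta)$, and hence relative error at most $C\delta\ln(e/\delta)$. The constant is absolute when the measurement vectors are Gaussian or are linear images of independent uniform phases. For random signs it is polylogarithmic in the SNR. The order $d\delta\ln(e/\delta)$ is optimal. We also bound the error of the predicted posterior covariance.

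## 1. INTRODUCTION

Consider the signal model $y=Ax+v$, with an $M\times N$ matrix $A$, a Gaussian signal $x$ and Gaussian noise $v$. Sparse Bayesian Learning needs the posterior variances and the evidence of this model, for prior variances that spread over many orders of magnitude. GAMP [2] approximates both without a matrix inversion. Its fixed points are stationary points of a large system limit of the Bethe Free Energy (LSL-BFE) [3].

Much work has gone into reaching these fixed points [4], [5], [1]. Thomas, Zhao and Slock [1] also ask whether the variances obtained are correct. They answer asymptotically, using the deterministic equivalent of [7]. That theorem gives no information on a given finite system, and it does not let the SNR grow with the dimension. Existing results are of three kinds:

1) Deterministic equivalents for variance profiles [6], [8] and for independent vectors with different covariances [7]. These assume bounded norms and a fixed SNR.

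2) Non-asymptotic resolvent bounds [9], which deteriorate with the SNR, and dimension-free bounds [10], which concern identically distributed rows.

3) Results on square noiseless determinants. Barvinok [11] allows arbitrary row covariances, with an error of order $N$ in the log-determinant. For doubly stochastic variance profiles with entries at most $\delta$, Rudelson and Zeitouni [12] obtain $N\sqrt\delta\,\mathrm{polylog}\,N$ under an expansion condition. Han and Song [13] prove the circular law for such profiles whenever $\delta\to0$, under a condition on the entry law, by a second-moment method.

### 1.1. Contributions of this paper

- For independent rows with arbitrary covariances that satisfy Assumption A below, we bound the error of the deterministic equivalent by a multiple of $d\delta\ln(e/\delta)$. This holds for every size, prior covariance and noise level, with an absolute constant for Gaussian rows.
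- We show that this order is attained.
- We deduce a trace norm bound for the posterior covariance.
- We obtain error bounds for GAMP itself when $A$ has arbitrary magnitudes and random phases or signs. There $\delta$ is the largest entry of the matrix $D_sSD_x$ with which [1] studies contraction of the variance subsystem.

The proof reveals the rows one at a time, as in [11], and uses stable polynomials as in [14], [15]. The new ingredients are an inequality that limits how many rows can be costly to reveal at any one time (Lemma 5), and an adaptive order that postpones those rows.

## 2. SYSTEM MODEL

All quantities are real, or all are complex with $x$ and $v$ circular. The prior covariance is $C_x\succ0$. The noise components are independent with variances $\sigma_k^2>0$. We write $A^H=[a_1\cdots a_M]$ and assume
$$a_k=\Theta_k^{1/2}\xi_k,\qquad \mathbb E\,\xi_k\xi_k^H=I,$$
with independent zero-mean $\xi_k$. Here $\Theta_k^{1/2}$ is any factor of the covariance $\Theta_k$, and the $\Theta_k$ are not all zero. The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ are the spectral, Frobenius and trace norms. The letter $C$ denotes absolute constants.

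The posterior covariance and the log-determinant of interest are
$$\Sigma=\Big(C_x^{-1}+\sum_k a_ka_k^H/\sigma_k^2\Big)^{-1},\qquad \mathcal I=\ln\det(C_x\Sigma^{-1}).$$
The mutual information for a given $A$ is $\beta\mathcal I$, with $\beta=1/2$ in the real case and $\beta=1$ in the complex case. The deterministic equivalent of $\mathcal I$ is
$$\Phi=\min_{T\succ0}\Big[\operatorname{tr}(C_x^{-1}T)-N-\ln\det(C_x^{-1}T)+\sum_k\ln\Big(1+\frac{\operatorname{tr}\Theta_kT}{\sigma_k^2}\Big)\Big].\tag{1}$$
The objective is coercive, and strictly convex along each curve $T^{1/2}e^{tW}T^{1/2}$ with Hermitian $W\neq0$. It therefore has a unique stationary point, given by the equations of [7]:
$$T^{-1}=C_x^{-1}+\sum_k\tau_{s,k}\Theta_k,\qquad 1/\tau_{s,k}=\sigma_k^2+\operatorname{tr}\Theta_kT.\tag{2}$$
For diagonal $C_x$ and $\Theta_k$, this is the variance subsystem of GAMP. From its solution we define
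$$P_k=\tau_{s,k}T^{1/2}\Theta_kT^{1/2},\quad d=\sum_k\operatorname{tr}P_k,\quad \delta=\max_k\|P_k\|,\quad \varepsilon=d\,\delta\ln(e/\delta).$$
By (2), $\operatorname{tr}P_k<1$ and $\sum_kP_k\prec I$. Thus $d<\min(M,N)$ and $\delta<1$.

Let $s_k=\operatorname{tr}(\Theta_kC_x)/\sigma_k^2$ be the SNR of row $k$, and let $s=\max_ks_k$.

**Assumption A.** There is $\kappa\ge1$ such that, for every $k$ and every $R\succeq0$ with $\operatorname{tr}R\le s_k/(1+s_k)$,
$$\mathbb E\ln(1-\operatorname{tr}R+\xi_k^HR\xi_k)\ge-\kappa\|R\|_F^2 .$$

**Lemma 1.** *Let $m\ge1$. The hypotheses below are for all $k$, Hermitian $R$, unit vectors $f$ and $t>0$.*

*(a) If $\operatorname{var}(\xi_k^HR\xi_k)\le m\|R\|_F^2$, then Assumption A holds with $\kappa=m(1+4\ln(1+s))$.*

*(b) If $\mathbb E|\xi_k^HR\xi_k-\operatorname{tr}R|^4\le m\|R\|_F^4$ and $\Pr(|f^H\xi_k|\le t)\le m\sqrt t$, then it holds with $\kappa$ depending only on $m$.*

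*Proof.* Let $X=1-\operatorname{tr}R+\xi_k^HR\xi_k$, so $\mathbb EX=1$. Since $x-1-\ln x\le(x-1)^2$ for $x\ge1/2$,
$$-\mathbb E\ln X\le\operatorname{var}X+\mathbb E[\ln(1/X);\,X<1/2].$$
For (a), use $X\ge1/(1+s)$ and Chebyshev's inequality.

For (b), $\Pr(X<1/2)\le16m\|R\|_F^4$. The function $h(x)=(\min(\ln x,0))^2$ is convex, and $X$ is a convex combination of $1$ and of terms $|f^H\xi_k|^2$. Hence $\mathbb Eh(X)$ is bounded in terms of $m$. The Cauchy–Schwarz inequality concludes. ∎

Independent signs satisfy (a) with $m=2$. The moment bound in (b) holds for independent coordinates with bounded eighth moments [17, Lemma B.26]. The small ball bound in (b) holds in the following cases:

- Real or circular complex Gaussian vectors.
- Independent real coordinates with densities at most $D$, since $f^H\xi_k$ then has density at most $\sqrt2D$ [18].
- Independent uniform phases. The Bessel function satisfies $|J_0(u)|\le(1+cu^2)^{-1/4}$ for some $c>0$. The characteristic function $\prod_iJ_0(|f_i|u)$ of $\operatorname{Re}f^H\xi_k$ then obeys the same bound, and Esseen's concentration inequality applies.

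## 3. FINITE SYSTEM ERROR BOUNDS

**Theorem 1.** *In the model of Section 2,*
$$\Phi\le\ln\mathbb E\,e^{\mathcal I}\le\Phi+C\varepsilon.\tag{3}$$
*Under Assumption A,*
$$\Phi-C\kappa^6\varepsilon\le\mathbb E\,\mathcal I\le\Phi+C\varepsilon.\tag{4}$$
*Under the same assumption, $|\mathbb E\,\mathcal I/\Phi-1|\le C\kappa^6\delta\ln(e/\delta)$ and $\mathbb E|\mathcal I-\Phi|\le C\kappa^6\varepsilon+1$.*

**Theorem 2.** *Under Assumption A, let $\nu=\min(d,N-d)$ and $\mathcal E=\kappa^6\varepsilon$. Then*
$$\big\|C_x^{-1/2}(\mathbb E\Sigma-T)C_x^{-1/2}\big\|_1\le C\big(\sqrt{\nu\mathcal E}+\mathcal E\big).\tag{5}$$
*For each deterministic Hermitian $W$ with $\|W\|\le1$, the quantity $\mathbb E|\operatorname{tr}WC_x^{-1/2}(\Sigma-T)C_x^{-1/2}|$ obeys the same bound with $\mathcal E+1$ in place of $\mathcal E$.*

### 3.1. Consequence for GAMP

Let $C_x$ be diagonal with entries $\sigma_{x,i}^2$. Fix a matrix $S\geq0$ without zero rows, and let $A_{ki}$ be $\sqrt{S_{ki}}$ times an independent uniform phase or sign. Then $\Theta_k=\operatorname{diag}(S_{k,:})$, and (2) is exactly the variance fixed point of GAMP, with
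$$T=\operatorname{diag}(\tau_x),\qquad\delta=\max_{k,i}\tau_{s,k}S_{ki}\tau_{x,i}.$$
The LSL-BFE is
$$J_{\rm BFE}=D(q_x\|p_x)+D(q_z\|p_{y|z})+\beta\sum_k\Big[\frac{\operatorname{var}(z_k|q_z)}{\tau_{p,k}}+\ln\frac{\pi\tau_{p,k}}{\beta}\Big].$$
It is minimized over product densities with $\mathbb E(z|q_z)=A\,\mathbb E(x|q_x)$ and $\tau_p=S\operatorname{var}(x|q_x)$.

**Corollary 1.** *Take $\kappa=C$ for phases and $\kappa=C\ln(2+s)$ for signs. The quantity $\min J_{\rm BFE}+\ln p(y|A)$ does not depend on $y$, and*
$$\mathbb E\big|\min J_{\rm BFE}+\ln p(y|A)\big|\le C\kappa^6\varepsilon+1.$$
*Moreover, $\sum_i|\mathbb E\Sigma_{ii}-\tau_{x,i}|/\sigma_{x,i}^2$ is at most the right side of (5).*

*Proof.* For given means and variances, Gaussian densities minimize $J_{\rm BFE}$. Minimization over the means gives $\beta y^HC_y^{-1}y$, where $C_y=AC_xA^H+\operatorname{diag}(\sigma_k^2)$. Minimization over $\operatorname{var}(z_k)$ gives $\beta\ln(\pi(\sigma_k^2+\tau_{p,k})/\beta)$. What remains is (1) over diagonal $T$. Hence $\min J_{\rm BFE}+\ln p(y|A)=\beta(\Phi-\mathcal I)$, and Theorems 1 and 2 apply. ∎

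By conditioning on the magnitudes, the corollary covers any matrix with independent circularly symmetric, or real symmetric, entry laws.

## 4. THE EXPECTED DETERMINANT

We normalize by the fixed point. Put
$$p_k=\operatorname{tr}P_k,\quad b_k=\sigma_k^2\tau_{s,k},\quad\Lambda=T^{1/2}C_x^{-1}T^{1/2},\quad F_k=\tau_{s,k}^{1/2}T^{1/2}\Theta_k^{1/2},\quad w_k=F_k\xi_k.$$
Then (2) reads
$$b_k+p_k=1,\qquad\Lambda+\sum_kP_k=I.$$
Direct substitution gives
$$\mathcal I-\Phi=\ln Z+d,\qquad Z=\prod_kb_k\cdot\det\Big(\Lambda+\sum_kw_kw_k^H/b_k\Big).\tag{6}$$
It also gives $\Phi=-\ln\det\Lambda-\sum_k\ln b_k-d\ge d$.

For $B\succ0$, a set $U$ of rows and matrices $Q_k\succeq0$, define
$$\mathcal D_U(B;Q)=\mathbb E\Big[\prod_{k\in U}b_k\cdot\det\Big(B+\sum_{k\in U}u_ku_k^H/b_k\Big)\Big],$$
where the $u_k$ are independent with $\mathbb Eu_ku_k^H=Q_k$. This is a form of the mixed characteristic polynomial of [15]. It depends on the laws of the $u_k$ only through $Q$, because
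$$b\det(B'+uu^H/b)=\det B'\,(b+u^HB'^{-1}u).\tag{7}$$
The Cauchy–Binet formula gives two further facts. First,
$$\mathcal D_U(B;Q)=\prod_{k\in U}(b_k+\partial_{x_k})\det\Big(B+\sum_{k\in U} x_kQ_k\Big)\Big|_{x=0}.$$
Second, if $Q_k=\sum_lx_{kl}v_{kl}v_{kl}^H$, then $\mathcal D_U$ is a polynomial in the $x_{kl}$ with nonnegative coefficients.

**Lemma 2.** $\mathbb EZ\ge e^{-d}$.

*Proof.* This is the argument of Gurvits [14]. Let $q_0(x)=\det(\Lambda+\sum_kx_kP_k)$ and $q_k=(b_k+\partial_{x_k})q_{k-1}|_{x_k=0}$, so that $q_M=\mathbb EZ$. These polynomials have nonnegative coefficients and positive constant terms.

The polynomial $q_0$ is real stable: it has no zero with all coordinates in the open upper half plane. This property is preserved by $b_k+\partial_{x_k}$, and by real specialization when the result is nonzero [16].

Fix $x_{k+1},\dots,x_M>0$. Then $f(t)=q_{k-1}(t,x_{k+1},\dots,x_M)$ has only negative roots, so $f(t)\le f(0)e^{\ell t}$ for $t\geq0$, where $\ell=f'(0)/f(0)$. At $t=1/(b_k+\ell)$ we obtain
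$$q_k=f(0)(b_k+\ell)\ge f(t)e^{b_kt-1}/t.$$
By induction,
$$\mathbb EZ\ge\inf_{x>0}q_0(x)\prod_ke^{b_kx_k-1}/x_k.$$
The logarithm of the objective is convex in $\ln x$. Its gradient at $x=\mathbf 1$ has entries $p_k+b_k-1=0$, and its value there is $-d$. ∎

## 5. A DETERMINANTAL MAJORANT

We bound $\mathcal D_U$ from above by replacing random rows with slightly inflated covariances. Fix $K=72\kappa$. This section does not use Assumption A.

### 5.1. Replacement of one row

**Lemma 3.** *Let $B\succ0$, $0<\mu\le1/K$, $0\preceq Q\preceq2\mu B$ and $\ell=\operatorname{tr}B^{-1}Q$. Then*
$$p_k+\ln(b_k+\ell)-\ln\det(I+cB^{-1}Q)\le\begin{cases}-K\mu\ell/2&\text{if }c=1+K\mu,\\ 2\mu&\text{for every }c\ge1.\end{cases}$$

*Proof.* The eigenvalues $\lambda$ of $B^{-1}Q$ lie in $[0,2\mu]$. For $c=1+K\mu\le2$,
$$\ln(1+c\lambda)\ge c\lambda-2\lambda^2\ge(1+K\mu/2)\lambda,$$
while $\ln(b_k+\ell)\le\ell-p_k$. For any $c\ge1$ we have $\ln(1+c\lambda)\ge(1-\mu)\lambda$, while
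$$\ln(b_k+\ell)\le(1-\mu)(b_k+\ell)-1-\ln(1-\mu)\le(1-\mu)\ell-p_k+2\mu.\qquad∎$$

### 5.2. Layers

Rows that have been replaced regularize the determinant for the rows that follow. We arrange the rows in layers to exploit this.

**Lemma 4.** *There are a partition of the rows into possibly empty layers $\mathcal K_1,\dots,\mathcal K_J$, a matrix $V\succeq0$, and numbers $\mu_j$ with $\mu_{j+1}=2\mu_j$ and $K^{-2}/2<\mu_J\le K^{-2}$, with the following properties. Put $c_k=1+K\mu_j$ for $k\in\mathcal K_j$, and $\mathcal K_{>j}=\bigcup_{i>j}\mathcal K_i$. Then*
$$P_k\preceq\mu_jL_j\ \text{ for all }k,j,\qquad\text{where }L_j=\Lambda+V+\sum_{l\in\mathcal K_{>j}}P_l,\tag{8}$$
$$\Delta:=\operatorname{tr}V+\sum_k(c_k-1)p_k\le CK^4\varepsilon.\tag{9}$$

*Proof.* If $4\delta>K^{-2}$, take $J=1$, $\mu_1=K^{-2}$ and $V=K^2(I-\Lambda)$. Then (8) holds and $\Delta\le2K^2d\le8K^4\delta d$.

Otherwise put $\mu_j=2^{j+1}\delta$, and let $J$ be the largest index with $\mu_J\le K^{-2}$. Assign layers independently at random, with $\Pr(k\in\mathcal K_{>j})=2^{-j}$ for $j<J$. Define
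$$X_j=\sum_{l\in\mathcal K_{>j}}P_l-2^{-j}(I-\Lambda),\qquad V=\sum_{j=1}^J2^{j-1}X_j^2.$$
Then (8) follows from
$$L_j\succeq2^{-j}I+X_j+2^{j-1}X_j^2=2^{-j-1}I+2^{j-1}(X_j+2^{-j}I)^2 .$$
For $j<J$ we have $\mathbb E\|X_j\|_F^2\le2^{-j}\sum_k\operatorname{tr}P_k^2\le2^{-j}\delta d$. The last term of $V$ has trace at most $2^{-J-1}d\le2K^2\delta d$. Finally,
$$\mathbb E\sum_k(c_k-1)p_k=2K(J+1)\delta d,\qquad J+1\le\log_2(1/\delta).$$
Thus some assignment satisfies (9). ∎

We fix such layers. They do not depend on the $\xi_k$.

### 5.3. Partially revealed systems

Let $U$ be the set of rows not yet revealed. Define
$$B_U=\Lambda+\sum_{k\notin U}w_kw_k^H/b_k,\qquad\Omega_U=B_U+V+\sum_{k\in U}c_kP_k,$$
$$Z_U=\prod_{k\notin U}b_k\cdot\mathcal D_U(B_U;P),\qquad Y_U=\prod_{k\notin U}b_k\cdot e^{-\sum_{k\in U}p_k}\det\Omega_U .$$
Thus $Z_U$ is the conditional expectation of $Z$ given the revealed rows.

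Let $k\in U$. By (7), the dependence of $\mathcal D_U$ on $P_k$ has the form $\alpha b_k+\operatorname{tr}(HP_k)$, with $\alpha>0$ and $0\preceq H\preceq\alpha\Lambda^{-1}$. Put $R_k=F_k^HHF_k/\mathcal D_U(B_U;P)$. Since $\operatorname{tr}(\Lambda^{-1}P_k)=b_ks_k$, we get
$$\frac{Z_{U\setminus k}}{Z_U}=1-\operatorname{tr}R_k+\xi_k^HR_k\xi_k,\qquad\operatorname{tr}R_k\le\frac{s_k}{1+s_k}.\tag{10}$$
We compare $R_k$ with the explicit matrix $G_k=F_k^H\Omega_U^{-1}F_k$ through the *excess*
$$e_k=\operatorname{tr}(R_k-3G_k)_+\in[0,1],$$
where $(\cdot)_+$ is the positive part of a Hermitian matrix. The quantities $R_k$, $G_k$ and $e_k$ depend only on the revealed rows.

The rows will be revealed in phases $j=1,\dots,J$, and in phase $j$ we keep $U\supseteq\mathcal K_{>j}$. A row of $U$ is *active* if its layer is at most $j$, and *late* if its layer is less than $j$. With $n$ the number of late rows, define the gap
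$$\Gamma=\ln Y_U-\ln Z_U+K\mu_jn .$$

**Lemma 5.** *If $U\supseteq\mathcal K_{>j}$, then $\sum_{k\in U}e_k\le2\Gamma$. In particular $\Gamma\ge0$.*

*Proof.* Let $\Pi_k$ project onto the positive eigenspace of $R_k-3G_k$. We double the covariance in these directions:
$$Q_k=F_k(I+\Pi_k)F_k^H,\qquad P_k\preceq Q_k\preceq2P_k.$$

*Lower bound.* Choose an orthonormal eigenbasis $(f_{kl})_l$ of $\Pi_k$, and give the vector $F_kf_{kl}$ the weight $x_{kl}$. Then $\mathcal D_U$ is a polynomial in these weights with nonnegative coefficients, so $\ln\mathcal D_U$ is convex in the $\ln x_{kl}$. Its partial derivatives at $x=\mathbf 1$ are $f_{kl}^HR_kf_{kl}$. Hence
$$\ln\mathcal D_U(B_U;Q)\ge\ln\mathcal D_U(B_U;P)+\ln2\sum_{k\in U}\operatorname{tr}R_k\Pi_k.\tag{11}$$

*Upper bound.* Adding $V$ to $B_U$ can only increase $\mathcal D_U$. Suppose next that $k\in U'$ and $Q_k\preceq2\mu B$, with $\mu\le1/K$. Condition on the other vectors, whose outer products only increase $B$. Then (7) and Lemma 3 give
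$$\mathcal D_{U'}(B;Q)\le e^{-p_k+\gamma}\,\mathcal D_{U'\setminus k}(B+c_kQ_k;Q),\tag{12}$$
with $\gamma=0$ if $c_k=1+K\mu$, and $\gamma=2\mu$ otherwise.

Apply (12) to the rows of $U$ in order of decreasing layer. When a row of layer $i\ge j$ is reached, all of $\mathcal K_{>i}$ has been replaced, so $B\succeq L_i$. By (8) we may take $\mu=\mu_i$ and $\gamma=0$. When a late row is reached, $B\succeq L_j$, and we take $\mu=\mu_j$. Therefore
$$\begin{aligned}\ln\mathcal D_U(B_U;Q)+\sum_{k\in U}p_k-2\mu_jn&\le\ln\det\Big(B_U+V+\sum_{k\in U}c_kQ_k\Big)\\&\le\ln\det\Omega_U+2\sum_{k\in U}\operatorname{tr}G_k\Pi_k,\end{aligned}$$
by concavity of $\ln\det$ and $c_k\le2$. Combining this with (11) and $2<3\ln2$ gives $\ln2\sum_ke_k\le\Gamma$. ∎

When no row has been revealed and $j=1$, Lemmas 2 and 5 give
$$-d\le\ln\mathbb EZ\le\ln Y_U=-d+\ln\det\Big(I+V+\sum_k(c_k-1)P_k\Big)\le-d+\Delta.\tag{13}$$
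With $\kappa=1$, (6) and (9) now prove (3). Jensen's inequality gives the upper bound in (4).

## 6. THE EXPECTED LOG-DETERMINANT

We follow the potential
$$\Psi=\Gamma+\ln(\mathbb EZ/Z_U).$$
Initially $\Psi\le\Delta$, by (13). When all rows have been revealed, $\Psi\ge\ln\mathbb EZ-\ln Z$. It remains to limit the growth of $\mathbb E\Psi$.

Each row will be selected on the basis of previously revealed rows only. Given the past, it therefore has its original law. In particular $Z_U$ is a martingale, and Jensen's inequality gives
$$\mathbb E\Gamma\le\mathbb E\Psi\quad\text{at every stopping time.}\tag{14}$$
All logarithms are integrable, since $Y_U$ and $Z_U$ are integrable and bounded below by positive constants.

### 6.1. Revealing one row

**Lemma 6.** *Under Assumption A, revealing an active row $k$ increases $\Psi$ by at most $4\kappa e_k^2$ in conditional expectation.*

*Proof.* Let the phase be $j$. Put $\mu=\mu_j$, $B=\Omega_U-c_kP_k\succeq L_j$ and $\ell=\operatorname{tr}B^{-1}P_k$. By (7),
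$$\frac{Y_{U\setminus k}}{Y_U}=\frac{e^{p_k}(b_k+w_k^HB^{-1}w_k)}{\det(I+c_kB^{-1}P_k)}.$$
By Jensen's inequality and Lemma 3, the expected change of $\ln Y_U$ is at most $-36\kappa\mu\ell$ if $k\in\mathcal K_j$, and at most $2\mu$ if $k$ is late. By (10) and Assumption A, the expected change of $-2\ln Z_U$ is at most $2\kappa\|R_k\|_F^2$.

Since $G_k\preceq F_k^HB^{-1}F_k$, we have $\|G_k\|\le\mu$ and $\|G_k\|_F^2\le\mu\ell$. From $R_k\preceq3G_k+(R_k-3G_k)_+$ we obtain
$$\|R_k\|_F^2\le3\operatorname{tr}R_kG_k+e_k\|R_k\|_F.\tag{15}$$

If $k\in\mathcal K_j$, then (15) gives $\|R_k\|_F\le3\|G_k\|_F+e_k$. Thus $2\kappa\|R_k\|_F^2\le36\kappa\mu\ell+4\kappa e_k^2$, and the terms in $\mu\ell$ cancel.

If $k$ is late, then (15) and $\operatorname{tr}R_k\le1$ give $\|R_k\|_F^2\le6\mu+e_k^2$. The count $n$ also drops by one. The total expected change is at most $2\mu+12\kappa\mu+2\kappa e_k^2-K\mu\le2\kappa e_k^2$. ∎

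### 6.2. Order of the rows

The cost in Lemma 6 is quadratic in the excess, whereas Lemma 5 bounds the sum of the excesses. Algorithm 1 uses this difference. It serves only the proof.

**Algorithm 1** Order in which the rows are revealed

```
Require: the layers of Lemma 4, an integer i0 ≥ 1
Initialize: U = {1,...,M}
for j = 1,...,J                         [phase]
    for i = i0, i0-1, ..., 0            [round]
        θ = 2^(-i) sqrt(μ_j)
        while some active row has e_k ≤ θ
            reveal the first such row and remove it from U
            recompute all e_k
reveal the remaining rows, staying in phase J
```

Write $\theta_j=\sqrt{\mu_j}$. At the end of a round with threshold $\theta$, every active row has $e_k>\theta$. By Lemma 5, at most $2\Gamma/\theta$ active rows then remain. We bound the growth of $\mathbb E\Psi$ using this count, Lemma 6, optional stopping and (14).

*First round of a phase.* At most $M$ rows are revealed, so $\mathbb E\Psi$ grows by at most $4\kappa M4^{-i_0}$.

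*Later rounds.* A round with threshold $\theta$ starts with at most $4\Gamma/\theta$ active rows, where $\Gamma$ is evaluated at its start. Each revealed row costs at most $4\kappa\theta^2$. Hence $\mathbb E\Psi$ is multiplied by at most $1+16\kappa\theta$. Over phase $j$, these factors have product at most $e^{32\kappa\theta_j}$.

*Passage from phase $j$ to $j+1$.* The new late rows number at most $2\Gamma/\theta_j$. So $\Psi$ grows by at most $K\mu_{j+1}\cdot2\Gamma/\theta_j=4K\theta_j\Gamma$.

*Remaining rows.* There are at most $2\Gamma/\theta_J\le2\sqrt2K\Gamma$ of them, and each costs at most $4\kappa$. This multiplies $\mathbb E\Psi$ by at most $1+8\sqrt2\kappa K\le K^2$.

The $\theta_j$ form a geometric sequence with sum at most $3.5/K$. The factors from the rounds and passages therefore have product at most $\exp(5K\sum_j\theta_j)\le e^{18}$. Consequently
$$\ln\mathbb EZ-\mathbb E\ln Z\le e^{18}K^2\big(\Delta+4\kappa JM4^{-i_0}\big).$$
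Letting $i_0\to\infty$ and using (9),
$$\ln\mathbb EZ-\mathbb E\ln Z\le C\kappa^6\varepsilon.\tag{16}$$

Lemma 2, (6) and (16) prove the lower bound in (4). The relative bound follows from $\Phi\ge d$. Finally, $X=Z/\mathbb EZ$ satisfies
$$\mathbb E|\ln X|=-\mathbb E\ln X+2\,\mathbb E(\ln X)_+\le-\mathbb E\ln X+2/e.$$
Together with (3) and (16), this completes the proof of Theorem 1. ∎

## 7. ACCURACY OF THE VARIANCE SUBSYSTEM

We deduce Theorem 2 by the usual convexity argument. Whitening $x$ leaves $d$, $\delta$ and $\kappa$ unchanged, so we take $C_x=I$. Then $\Lambda=T$ and $\operatorname{tr}T=N-d$.

For $|t|\le1/2$, let $Z(t)$ be $Z$ with $\Lambda$ replaced by $\Lambda_t=T^{1/2}e^{tW}T^{1/2}$. Up to an additive constant, $\ln Z(t)$ equals $\ln\det(e^{tW}+\sum_ka_ka_k^H/\sigma_k^2)$. Expanding in an eigenbasis of $W$ shows that this is convex in $t$. Its derivative at $0$ is $\operatorname{tr}W\Sigma$.

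Since $\Lambda_t\succeq\Lambda/2$, (8) gives $P_k\preceq2\mu_j(L_j-\Lambda+\Lambda_t)$. Hence (12) applies to all rows, in order of decreasing layer, with $Q=P$ and $\gamma=0$. Using also $\Lambda_t+I-\Lambda\succeq I/2$, we obtain
$$\ln\mathbb EZ(t)\le-d+g(t)+2\Delta,\qquad g(t)=\ln\det(\Lambda_t+I-\Lambda).$$

Put $T_t=(I+e^{-tW/2}(T^{-1}-I)e^{-tW/2})^{-1}$. Then $g(0)=0$, $g'(t)=\operatorname{tr}WT_t$ and
$$g''(t)=\operatorname{tr}WT_tW(I-T_t)\le\min\big(\operatorname{tr}T_t,\operatorname{tr}(I-T_t)\big)\le e^{|t|}\nu.$$
The last step holds because congruence by $e^{-tW/2}$ changes each eigenvalue by a factor of at most $e^{|t|}$. Therefore $g(t)\le t\operatorname{tr}WT+\nu t^2$, and convexity of $\ln Z(t)$ yields
$$t\operatorname{tr}W(\Sigma-T)\le\ln\frac{Z(t)}{\mathbb EZ(t)}-(\ln Z+d)+2\Delta+\nu t^2.\tag{17}$$

By Theorem 1, the right side has expectation at most $C\mathcal E+\nu t^2$. Taking $t=\min(1/2,\sqrt{\mathcal E/\nu})$ and the supremum over $W$ proves (5). For the second statement, apply (17) at $\pm t$ and take positive parts. For $0<t\le1/2$ this gives
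$$t\,\mathbb E|\operatorname{tr}W(\Sigma-T)|\le C(\mathcal E+1)+\nu t^2,$$
and we optimize $t$ in the same way. ∎

## 8. EXAMPLES AND OPTIMALITY

### 8.1. Systems with small leverage

Since $T\preceq C_x$, we have $\delta\le\max_k\|\Theta_k\|\|C_x\|/\sigma_k^2$. In the classical regime this is $O(1/N)$, and (4) gives an error $O(\ln N)$. At fixed SNR an error $O(1)$ is known for regular variance profiles [8]. Section 8.3 shows that the logarithm is needed for uniformity in the SNR.

There is also a criterion that involves neither the prior nor the overall noise level. Suppose that for each $k$ at least $r$ rows $l$ satisfy
$$c^{-1}\Theta_k/\sigma_k^2\preceq\Theta_l/\sigma_l^2\preceq c\,\Theta_k/\sigma_k^2.$$
For these rows $P_l\succeq c^{-2}P_k$, so $\sum_lP_l\preceq I$ gives $\delta\le c^2/r$. For Gaussian rows, the relative error in Theorem 1 is then bounded uniformly over all $C_x\succ0$. Maximizing $\Phi$ over any set of such input covariances gives the largest ergodic mutual information on that set, to the same relative accuracy.

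### 8.2. The noiseless limit

**Corollary 2.** *Let $P_1,\dots,P_N\succeq0$ be $N\times N$ matrices with $\operatorname{tr}P_k=1$, $\sum_kP_k=I$ and $\max_k\|P_k\|=\delta$. Let $w_k$ be independent Gaussian vectors with covariances $P_k$, and let $Z_0=|\det[w_1\cdots w_N]|^2$. Then the mixed discriminant $\mathbb EZ_0$ satisfies*
$$-N\le\ln\mathbb EZ_0\le-N+CN\delta\ln(e/\delta),\qquad\mathbb E\Big|\ln\frac{Z_0}{\mathbb EZ_0}\Big|\le CN\delta\ln(e/\delta).$$

*Proof.* Take $C_x=I/\tau$, $\sigma_k^2=\tau$ and $\Theta_k=(1-\tau)P_k$, with $0<\tau<1$. Then $T=I$, $d=(1-\tau)N$ and
$$Z=\det\Big(\tau^2I+(1-\tau)\sum_kw_kw_k^H\Big).$$
As $\tau\downarrow0$, $Z/(1-\tau)^N$ decreases to $Z_0$. Pass to the limit in (3) and (16), and conclude as at the end of Section 6, using $N\delta\ge1$. ∎

The lower bound $-N$ is due to Gurvits [14]. An upper bound for well-conditioned $P_k$ appears in [19]. Here the $P_k$ may be singular and need not commute, and the error of order $N$ in [11] becomes $o(N)$ whenever $\delta\to0$.

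### 8.3. Optimality

In the preceding construction take real vectors and $P_k=I/N$. Then $N^NZ_0$ is a product of independent $\chi^2_j$ variables, $j=1,\dots,N$. Since $\mathbb E\ln\chi_j^2=\ln j-1/j+O(j^{-2})$, Stirling's formula gives
$$\lim_{\tau\to0}(\Phi-\mathbb E\,\mathcal I)=\tfrac12\ln N+O(1),\qquad\lim_{\tau\to0}\varepsilon=1+\ln N.$$
Both quantities add over block diagonal copies, while $\delta$ stays unchanged. Thus the order $d\delta\ln(e/\delta)$ in (4) is attained for arbitrarily small $\delta$ and arbitrarily large $d\delta$.

For signs, some dependence on the SNR is unavoidable. A square sign matrix with $N\ge2$ is singular with positive probability, so $\Phi-\mathbb E\,\mathcal I\to\infty$ as $\tau\to0$ while $\varepsilon$ stays bounded.

## 9. CONCLUDING REMARKS

For independent measurement vectors satisfying Assumption A, the fixed point of the variance subsystem provides a bound on its own error through $d$ and $\delta$. For Gaussian rows, the bound on the mutual information has the optimal order and no further dependence on size, SNR or covariances. We do not claim that the rate in Theorem 2 or the power of $\kappa$ is optimal. Non-Gaussian priors, dependent rows and the convergence of the mean iteration are not treated here.
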